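# COMPRESSIBILITY SETS THE COMPLEXITY OF STEIN TRANSPORT FOR FLUIDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Parallel tempering of a fluid with $n$ particles needs order $\sqrt n$ temperatures. Learned transport could remove this cost, and scalable architectures move each particle according to its neighbors within a cutoff $R$. We determine how much such transports can achieve. For short-range repulsive fluids with a uniform spectral gap, the smallest squared Stein residual over all velocity fields with cutoff $R$ is, to leading order,
$$\frac{V}{2|B_R|}\,(\partial_t\log\chi_t)^2 .$$
Here $V$ is the volume, $|B_R|$ is the volume of the cutoff ball, and $\chi_t$ is the compressibility. We also find the optimal communication barrier, including its constant, and a lower bound of the same order for finite maps. When the compressibility changes, no fixed cutoff removes the $\sqrt n$ barrier, even in a dilute gas. A small nonlocal addition does. Using the Coulomb fields of two local charge densities, a single exchange crosses the entire annealing path with rejection probability at most $n^{-1/2+o(1)}$.

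## 1 INTRODUCTION

Parallel tempering (PT) is a standard tool of molecular simulation, where its cost is often dominated by the solvent. The energy of $n$ particles fluctuates on the scale $\sqrt n$. Neighboring temperatures must therefore lie within order $n^{-1/2}$ of each other, and the round-trip rate falls at the same rate (Syed et al., 2022).

Transporting states before each exchange can improve this scaling (Ballard & Jarzynski, 2009; Zhang et al., 2026). The CAT-PT analysis (Anonymous, 2026) shows that communication is then governed by the Stein residual, the annealing variation that a class of velocity fields leaves unexplained. That analysis assumes a small residual and verifies it for Gaussian and conditional location–scale paths. It does not determine the residual of an interacting fluid. This leads to our question: *how much of the annealing variation of a fluid can local motion explain, and what must be added to explain the rest?*

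Away from phase transitions, correlations in a fluid decay exponentially. One might therefore expect the residual to decay exponentially in the cutoff. We show that it decays only as the inverse volume of the cutoff ball. A velocity field conserves particles, so local motion cannot change long-wavelength density fluctuations. Their size is the compressibility, which changes with temperature.

The difficulty is to prove that nothing else matters at leading order, and that no many-body field evades the constraint. For the upper bound, we reduce the many-particle Stein equation to a divergence equation in physical space. For the lower bound, we construct an observable that is exactly orthogonal to every local Stein feature. The two bounds have the same constant.

Our contributions are:

- We compute the leading Stein residual of the cutoff hierarchy. It depends on the interaction only through the compressibility.
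- We deduce the optimal fine-ladder communication barrier, and a lower bound on the number of temperatures for finite, possibly stochastic, local maps.
- We construct a transport from local functions and two scalar Poisson solves whose total error vanishes as the system grows.

## 2 RELATED WORK

**Transport-accelerated tempering.** Zhang et al. (2026) analyze exchanges assisted by neural transports. Anonymous (2026) bounds rejection by the Stein residual. Its within-class lower bounds assume either a lower bound on that residual or a statistic preserved by every allowed map. We compute the residual for an infinite-dimensional class of nonlinear fields acting on an interacting system.

**Local generative models.** Local architectures are used to scale Boltzmann generators to large systems (Schebek et al., 2025; Gloy & Olsson, 2025). Their limitations have been associated with long-range forces and with critical correlations (Gloy & Olsson, 2025; Xi, 2026). Our obstruction needs neither. Our remedy resembles the latent Ewald layers of learned force fields (Cheng, 2025), although the fluid here has no long-range forces.

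**Displacements of point processes.** It is known that sufficiently mixing displacements preserve the asymptotic number variance (Gabrielli, 2004; Klatt et al., 2025). This is the qualitative origin of the obstruction, and Theorem 3 is a finite-volume, approximate form of it. The invariance alone gives neither the optimal error nor a transport attaining it. Our reduction to a quadratic density field is a static relative of the second-order Boltzmann–Gibbs principle (Gonçalves & Jara, 2014). Transport through a Poisson equation goes back to Moser (1965), and inverse insertion weights appear in Stoyan & Grabarnik (1991).

**Birth–death dynamics.** Spectral gaps for continuum gases are studied by Bertini et al. (2002), Boudou et al. (2006), Kondratiev et al. (2013), Kuchukova et al. (2026), and Göbel et al. (2026). We use such a gap as an input.

## 3 PROBLEM FORMULATION

Let $\mathbb T=(\mathbb R/L\mathbb Z)^D$ have volume $V=L^D$. Fix a density $\nu>0$ and take $L$ such that $n=\nu V$ is an integer. Let $\phi_t(x)$, $t\in[0,1]$, be smooth in $(t,x)$, nonnegative, even in $x$, and supported in $|x|\le1$. The annealing path on $\mathbb T^n$ is
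$$\pi_t\propto e^{-H_t},\qquad H_t=\sum_{i<j}\phi_t(x_i-x_j).\tag{1}$$
Temperature annealing is the case $\phi_t=\beta(t)\phi$.

For a finite configuration $\omega\subset\mathbb T$, write $\omega(A)$ for its number of particles in $A$, and set $N=\omega(\mathbb T)$. Write $\omega\pm y$ for insertion or deletion of a particle at $y$, and $\nabla^+_yF(\omega)=F(\omega+y)-F(\omega)$.

The grand-canonical law $\mu_t$ has density proportional to $e^{-H_t}$ against the Poisson process of intensity $z_t$. We choose $z_t$ so that $\mathbb E_{\mu_t}N=n$. Up to labeling, $\pi_t=\mu_t(\,\cdot\mid N=n)$. We call
$$\chi_t=\operatorname{Var}_{\mu_t}(N)/V$$
the *compressibility*. In physical units it is $\nu^2k_BT$ times the isothermal compressibility.

The insertion intensity is $\lambda(y,\omega)=z_t\exp\{-\sum_{x\in\omega}\phi_t(y-x)\}$. It satisfies the identity (Nguyen & Zessin, 1979)
$$\mathbb E_{\mu_t}\sum_{y\in\omega}G(y,\omega-y)=\mathbb E_{\mu_t}\int G(y,\omega)\lambda(y,\omega)\,dy .\tag{2}$$

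### 3.1 STEIN RESIDUAL AND TRANSPORTED EXCHANGE

Let $s_t=\partial_t\log\mu_t$. On $\{N=n\}$, it differs from the path score of $\pi_t$ by a constant. For a velocity $v=(v_i)$, define
$$\mathcal S_tv=\sum_i(\nabla_i\cdot v_i-v_i\cdot\nabla_iH_t),\qquad \rho_t^v=s_t+\mathcal S_tv .$$

A transported exchange proposes $(\mathbf x,\mathbf y)\mapsto(T^{-1}\mathbf y,T\mathbf x)$ and applies a Metropolis correction. Its stationary rejection probability between levels $t<t'$ is $r_{t,t'}=\|P\otimes\pi_{t'}-\pi_{t'}\otimes P\|_{\rm TV}$, where $P=T_\#\pi_t$. Consequently,
$$\|T_\#\pi_t-\pi_{t'}\|_{\rm TV}\le r_{t,t'}\le\int_t^{t'}\operatorname{Var}_{\pi_a}(\rho_a^{v})^{1/2}\,da .\tag{3}$$
The first inequality holds for every $T$. The second holds when $T$ is the flow of $v$. It is Theorem 1 of Anonymous (2026), whose proof is unchanged on a torus.

The communication barrier of a velocity curve is
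$$\Lambda(v)=\frac12\int_0^1\mathbb E_{\pi_t\otimes\pi_t}\big|\rho_t^v(\mathbf X)-\rho_t^v(\mathbf X')\big|\,dt .\tag{4}$$
Under deterministic even–odd scheduling and the efficient-local-exploration (ELE) model, the fine-ladder round-trip rate is $(2+2\Lambda(v))^{-1}$ (Anonymous, 2026, Theorem 3). We use ELE only to interpret $\Lambda$.

### 3.2 THE CUTOFF HIERARCHY

A *rule with cutoff $R$* sets $v_i=v(x_i,\omega-x_i)$. The function $v$ is translation equivariant, is smooth in all positions, and depends on $\omega$ only within the ball $B(x,R)$. For some finite *growth constant* $M$, it satisfies
$$|v(x,\omega)|+|\nabla_x\cdot v(x,\omega)|\le Me^{M\omega(B(x,R))}.\tag{5}$$
The number of parameters is unrestricted. For a message-passing network, $R$ is the full receptive field. The residual of this class is
$$\mathcal E_R(t)=\inf_v\ \mathbb E_{\mu_t}\big[(\rho_t^v)^2\big].\tag{6}$$

A *design with cutoff $R$* gives, for each $L$, a measurable curve of such rules, with a growth constant independent of $t$ and $L$. A fixed network applied to larger and larger boxes is the motivating example.

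## 4 STEIN TRANSPORT FROM LOCAL CHARGES

We first explain the annealing change by inserting and deleting particles. We then replace insertion and deletion by motion.

### 4.1 CHARGES AND CURRENTS

A *charge* is a real function $q(y,\omega)$, interpreted as a net insertion rate at $y$. Define
$$\delta(q)=\sum_{y\in\omega}\frac{q(y,\omega-y)}{\lambda(y,\omega-y)}-\int q(y,\omega)\,dy .\tag{7}$$
By (2),
$$\mathbb E_{\mu_t}[F\,\delta(q)]=\mathbb E_{\mu_t}\int q(y,\omega)\nabla_y^+F\,dy .\tag{8}$$
For a vector-valued *current* $u(y,\omega)$, the identity $-\nabla_iH_t=\nabla\log\lambda(x_i,\omega-x_i)$ gives
$$\mathcal S_t(u/\lambda)=\delta(\nabla_y\cdot u).\tag{9}$$
Thus the Stein equation separates into $\delta(q)=s_t$ and the $D$-dimensional equation $\nabla\cdot u=-q$.

The first equation can be solved almost locally. Let $P^B_\tau$ be the semigroup in which particles are born in $B$ at rate $\lambda$, die in $B$ at rate one, and are frozen outside $B$. Its generator is $F\mapsto-\delta(\mathbf 1_B\lambda\nabla^+F)$. Hence
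$$q=\mathbf 1_B\,\lambda\,\nabla^+\!\int_0^\tau P_a^BF\,da\qquad\text{satisfies}\qquad\delta(q)=F-P^B_\tau F .\tag{10}$$

### 4.2 COULOMB TRANSPORT

A current with cutoff $R$ can spread a local charge only over distance about $R$. A Coulomb current spreads it over the whole torus. Write
$$\bar q(\omega)=V^{-1}\int q(y,\omega)\,dy,\qquad E_q(\cdot,\omega)=\nabla\Delta^{-1}\big(q(\cdot,\omega)-\bar q(\omega)\big).$$
Given local charges with $\delta(q)\approx s_t$ and $\delta(b)\approx N-n$, we use
$$v(x,\omega)=-\frac{1}{\lambda(x,\omega)}\Big(E_q(x,\omega)-\frac{\bar q(\omega)}{\chi_t}E_b(x,\omega)\Big).\tag{11}$$
The charge $b$ is a suitable neutralizing background because $N-n$ vanishes under $\pi_t$.

**Algorithm 1** Coulomb velocity

1. Evaluate $q$ and $b$ on the full configuration.
2. Solve two periodic Poisson equations to obtain $E_q$ and $E_b$.
3. For each $i$, correct $E_q(x_i)$, $E_b(x_i)$, and $\bar q$ for the deletion of $x_i$. The charges change only near $x_i$.
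4. Return $v_i=v(x_i,\omega-x_i)$ from (11).

## 5 THEORETICAL ANALYSIS

All results use one hypothesis.

**Assumption 1 (Uniform birth–death gap).** *There is $\gamma>0$ such that, for all $t$, all large $L$, and all $F\in L^2(\mu_t)$,*
$$\gamma\operatorname{Var}_{\mu_t}(F)\le\mathbb E_{\mu_t}\int\lambda(y,\omega)(\nabla_y^+F)^2\,dy .$$

The assumption holds if $\nu\int\phi_t\le1/2$ for all $t$. It holds at every density if each $1-e^{-\phi_t}$ is positive definite (Appendix A.2). Constants below depend on $D,\nu,\phi,\gamma$, but not on $t,L,R$.

### 5.1 COMPRESSIBILITY DETERMINES THE RESIDUAL

**Theorem 1 (Residual law).** *Uniformly in $t\in[0,1]$ and $L\ge10R$, as $R\to\infty$,*
$$\sqrt{\mathcal E_R(t)}=\sqrt{\frac{V}{2|B_R|}}\ \Big(|\partial_t\log\chi_t|+O(R^{-1/5})\Big).\tag{12}$$

The residual scale of CAT-PT is therefore the number of cutoff balls that fit in the box. The heat capacity, which determines the raw barrier, does not appear. The proof of the lower bound uses neither translation equivariance nor the value of the growth constant.

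Theorem 1 also identifies the projected metric proposed for path design by Anonymous (2026, Appendix I.2). With several annealing parameters, this metric has rank at most one at leading order, and measures only changes in $\log\chi$. Paths along level sets of $\chi$ are much cheaper. Let $V\chi_t^{(j)}$ be the $j$th cumulant of $N$ under $\mu_t$, so that $\chi_t^{(2)}=\chi_t$.

**Proposition 1 (Paths of constant compressibility).** *Fix $k\ge3$. If $\partial_t\chi_t^{(j)}=0$ for $2\le j<k$, then for large $R$ and $L\ge10R$,*
$$\mathcal E_R(t)\le VR^{-(k-1)D}(\log R)^{O_k(1)} .$$

### 5.2 OPTIMAL COMMUNICATION UNDER A CUTOFF

We now return to the fixed-particle-number path (1). Let $\mathcal T=\int_0^1|\partial_t\log\chi_t|\,dt$.

**Theorem 2 (Optimal barrier).** *There is $C$ such that the following holds for each $R\ge C$. Every design with cutoff $R$ satisfies, for all sufficiently large $L$,*
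$$\Lambda(v)\ge\sqrt{\frac{V}{2\pi|B_R|}}\ \big(\mathcal T-CR^{-1/5}\big).$$
*Some design with cutoff $R$, piecewise constant in $t$, satisfies, for all sufficiently large $L$,*
$$\Lambda(v)\le\sqrt{\frac{V}{2\pi|B_R|}}\ \big(\mathcal T+CR^{-1/5}\big).$$

When $\mathcal T$ is bounded away from zero, the best round-trip rate is thus of order $(R^D/n)^{1/2}$. Increasing the capacity of a network at a fixed receptive field cannot change this order.

The obstruction also affects finite steps. A *local map with cutoff $R$* displaces each particle by at most $R$, using a measurable, translation-equivariant function of the particles within distance $R$. It may also use i.i.d. noise attached to those particles.

**Theorem 3 (Finite ladders).** *Fix $a_\star\in(0,1)$. Let $L$ be large and $\log^2L\le R\le L^{1/3}$. If a local map with cutoff $R$ satisfies $\|T_\#\pi_t-\pi_{t'}\|_{\rm TV}\le1-a_\star$, then*
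$$|\chi_t-\chi_{t'}|\le C_{a_\star}(R/L)^{D/2}.$$
*Hence a ladder whose $K$ edges use such maps, each with acceptance at least $a_\star$, has*
$$K\ge C_{a_\star}^{-1}\,|\chi_1-\chi_0|\,(L/R)^{D/2}.$$

Maps with a smaller cutoff are covered by taking $R=\log^2L$.

### 5.3 TWO POISSON SOLVES REMOVE THE BARRIER

**Theorem 4 (Coulomb transport).** *For all large $L$, there is a piecewise constant curve of smooth velocities of the form (11), whose charges have cutoff $3\log^2L$, such that for every $\varepsilon>0$,*
$$\sup_t\operatorname{Var}_{\pi_t}(\rho_t^v)^{1/2}\le C_\varepsilon n^{-1/2+\varepsilon}.$$
*Its flow $T$ satisfies $\|T_\#\pi_0-\pi_1\|_{\rm TV}\le r_{0,1}\le C_\varepsilon n^{-1/2+\varepsilon}$.*

Suppose $|\chi_1-\chi_0|$ is bounded away from zero. Local maps with polylogarithmic cutoff then need at least $n^{1/2-o(1)}$ temperatures, whereas Coulomb transport needs two. If $\pi_0$ is the ideal gas, $T$ is a Boltzmann generator whose total variation error tends to zero.

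## 6 AN EXPLICIT EXAMPLE

The constant in Theorem 1 can be checked by hand for $\phi_t=t\beta\phi$ at $t=0$. There $\mu_0$ is Poisson, and $s_0$ is the second-order Poisson integral with pair kernel $-\beta\phi$. Its variance is $\frac12\nu^2V\|\beta\phi\|_2^2$, and $\partial_t\log\chi_0=-\beta\nu\int\phi$.

A pair velocity $v_i=\sum_jw(x_i-x_j)$, with $w$ odd and supported in $B_R$, adds $2\nabla\cdot w$ to the kernel. This cannot change the integral of the kernel. By Cauchy–Schwarz, the infimum corresponds to a kernel that is constant on $B_R$, and equals
$$\frac{V}{2|B_R|}\Big(\beta\nu\int\phi\Big)^2 .$$
This agrees with (12).

Since $\partial_t^2\chi_t$ is bounded (Appendix A.3), the example also shows that $\mathcal T\ge c>0$ on every such path with $\beta\phi\ne0$. In three dimensions, for monotone $\chi_t$, the leading optimal barrier is about $0.195\,(L/R)^{3/2}|\log(\chi_1/\chi_0)|$.

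## 7 CONCLUSION

For the fluids studied here, the change in compressibility determines what local Stein transport leaves unexplained. One can reduce this cost by holding the compressibility fixed along the path, or remove it by adding Coulomb fields to the transport.

These are statements about the best transport in a class, and we do not bound the cost of learning or evaluating it. The proofs cover bounded repulsive potentials under Assumption 1. Singular cores, attractive tails, and phase transitions remain open.

## A TECHNICAL SETUP AND ASSUMPTIONS

### A.1 NOTATION AND MOMENT BOUNDS

We usually drop $t$, and a dot denotes $\partial_t$. Expectations and norms $\|\cdot\|_p$ of random variables refer to $\mu=\mu_t$. Constants may depend on moment and cumulant orders. Write $A^a$ for the closed $a$-neighborhood of $A$, and $\mathbb E_B$ for conditional expectation given the configuration outside $B$. If $F$ depends only on $B$, then $\mathbb E_BF$ and $P^B_\tau F$ depend only on $B^1$.

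Equation (2) gives $\nu=\mathbb E\lambda$. By Jensen's inequality, $\nu\le z\le\nu e^{\nu\int\phi}$. Since $\lambda\le z$, the law $\mu$ and its conditional laws in subregions are dominated by a Poisson process of intensity $z$ (Georgii & Küneth, 1997). Thus counts in unit balls have bounded exponential moments, and $1/\lambda$ has bounded moments. For $|A|\ge1$, equation (2) and Hölder's inequality give
$$\Big\|\sum_{y\in\omega\cap A}G(y,\omega-y)\Big\|_p\le C|A|\sup_y\|G(y,\cdot)\|_{2p},\qquad\int_A\|F(\cdot+y)\|_p^p\,dy\le C|A|\,\|F\|_{2p}^p .\tag{13}$$

A *field of range $r$* is a family of translates $f=(f_x)_{x\in\mathbb T}$ in which $f_x$ depends only on $B(x,r)$. It is *tame* if $|f_x|\le Me^{M\omega(B(x,r))}$ for some $M$. Write
$$\textstyle\int f=\int_{\mathbb T}f_x\,dx,\qquad\|F\|_*=(\operatorname{Var}F/V)^{1/2}.$$

Fix a smooth even probability density $\zeta$ supported in the open unit ball. We use three centered fields of range $2$:
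$$\eta_x=\sum_{y\in\omega}\zeta(y-x)-\nu,\qquad m_x=\delta(\zeta(\cdot-x)),$$
$$\sigma_x=\frac{\dot z}{z}\,\eta_x-\frac12\sum_{y\ne y'\in\omega}\zeta(y-x)\dot\phi(y-y')+\text{const}.$$
They satisfy $\int\eta=N-n$, $\int m=\delta(1)$, and $\int\sigma=s$.

### A.2 SUFFICIENT CONDITIONS FOR THE GAP

Let $\mathcal L$ be the generator of $P^{\mathbb T}_\tau$, and put $w=1-e^{-\phi}$ and $h(y)=\lambda(y,\omega)\nabla_y^+F$. The Bochner identity (Boudou et al., 2006, Corollary 2.2 and Section 7; Kondratiev et al., 2013) gives
$$\mathbb E(\mathcal LF)^2\ge\mathbb E\int\lambda(\nabla^+F)^2+\mathbb E\iint w(x-y)h(x)h(y)\,dx\,dy .$$
By Plancherel's theorem and $\lambda\le z$, the gap is at least $1-z\sup\widehat w_-$, where $\widehat w_-$ is the negative part of the Fourier transform. This bound equals one when $w$ is positive definite. It is at least $1-\frac12e^{1/2}>0$ when $\nu\int\phi\le\frac12$.

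### A.3 SPATIAL MIXING

The next two lemmas are standard consequences of a gap (cf. Bertini et al., 2002). We prove the forms we need.

**Lemma 1 (Local relaxation).** *There is $c_0>0$ with the following property. If $F$ depends only on $A$, $a\ge1$, $B=A^a$, and $p\ge2$, then*
$$\|\mathbb E_BF-\mathbb EF\|_p\le\|P^B_{c_0a}F-\mathbb EF\|_p\le C(1+|A|)\,e^{-ca}\,\|F\|_{2p}.\tag{14}$$

*Proof.* The first inequality follows from $\mathbb E_BP^B_\tau=\mathbb E_B$.

For the second, start the restricted and full dynamics from the same sample of $\mu$. Inside $B$, use common death clocks, common birth proposals of rate $z$, and common acceptance variables. A proposal can be treated differently only if it lies within distance one of $B^c$ or of an earlier discrepancy.

A discrepancy in $A$ by time $\tau$ therefore requires a time-ordered chain of $k=\lceil a\rceil$ proposals, with steps of length at most one, ending in $A$. Its probability is at most $|A|(C\tau)^k/k!$. This is at most $|A|e^{-a}$ when $\tau=c_0a$ and $c_0$ is small.

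Both processes are stationary, so $\|P_\tau^BF-P_\tau^{\mathbb T}F\|_2\le2\|F\|_4(|A|e^{-a})^{1/4}$. Assumption 1 gives $\|P_\tau^{\mathbb T}F-\mathbb EF\|_2\le e^{-\gamma\tau}\|F\|_2$. This proves the case $p=2$. Interpolation with $L^{2p}$ proves the rest. □

**Lemma 2 (Cumulants).** *Let $k\ge2$ and $r\ge1$. If $F_i$ depends only on $B(x_i,r)$, and the points $x_i$ have diameter $\mathsf d$, then*
$$|\operatorname{cum}(F_1,\dots,F_k)|\le Cr^De^{-c(\mathsf d-4kr)_+}\prod_i\|F_i\|_{4k}.$$
*In particular, a field of range $r$ satisfies*
$$\textstyle|\operatorname{cum}_k(\int f)|\le CVr^{kD}\|f_0\|_{4k}^k,\qquad\|\int f\|_*\le Cr^D\|f_0\|_8 .\tag{15}$$

*Proof.* For $\mathsf d\le4kr$, use Hölder's inequality. Otherwise the points split into two groups at distance at least $\mathsf d/k$. By Lemma 1, every joint moment factorizes across the groups, up to $Cr^De^{-c\mathsf d}$ times the corresponding norms. The cumulant is a polynomial in these moments that vanishes under exact factorization. This gives the first bound, and integration gives (15). □

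Equation (15) gives $\chi\le C$. Equation (8) gives $\operatorname{Cov}(\int m,N)=V$, so Cauchy–Schwarz gives $\chi\ge c$. Therefore $\dot z/z=\operatorname{Cov}(\dot H,N)/\operatorname{Var}N$ is bounded. Further differentiation produces only joint cumulants of integrated fields, so $\dot\chi$ and $\ddot\chi$ are bounded as well.

## B PROOF OF THEOREM 1: THE RESIDUAL LAW

We state two supporting lemmas, prove the theorem, and then prove the lemmas.

Put $\ell=\log^2R$. A quantity is *moderate* if each of its $L^p$ norms is at most $\ell^{O(1)}$. It is *negligible* if each is $O(R^{-j})$ for every $j$. These bounds are uniform in $t$ and $L\ge10R$. In this appendix, growth constants of tame fields depend only on $R$.

A *short field* is moderate, tame, and has range $O(\ell)$. Write $F\equiv F'$ if $\|F-F'-\mathcal Sv\|_*$ is negligible for some rule $v$ with cutoff $R$ whose growth constant depends only on $R$. By (15), the integral of a negligible field of range $O(R)$ is equivalent to zero.

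### B.1 MULTILINEAR FORMS AND SPREADING OF CHARGE

**Lemma 3 (Variance of multilinear forms).** *Let $f,f^1,\dots,f^k$ be centered short fields.*

*(a) Let $\Gamma$ be a translation-invariant kernel on $\mathbb T^k$ with $|\Gamma|\le1$. Suppose it vanishes unless all pairwise distances lie in $[\sqrt R,2R]$. Then*
$$\Big\|\int\Gamma(x_1,\dots,x_k)\prod_if^i_{x_i}\,dx_i\Big\|_*\le\ell^{O(1)}V^{-1/2}\|\Gamma\|_{L^2}+\text{negligible}.$$

*(b) Suppose $\|\int f\|_*^2-\chi$ is negligible. Let $G$ be the indicator of $\{r_1\le|y|\le r_2\}$, where $0\le r_1\le4\sqrt R$ and $|r_2-R|\le4\sqrt R$. Then*
$$\Big\|\iint G(y-x)f_xf_y\,dx\,dy\Big\|_*=\chi\sqrt{2|B_R|}\,\big(1+O(R^{-1/4})\big).$$

For a tame field, define $\psi_f(\theta)=\mathbb E[f_0e^{\theta N}]/\mathbb Ee^{\theta N}$. Since $\mathbb EN$ does not depend on $t$,
$$\psi_\sigma(\theta)=V^{-1}\partial_t\log\mathbb Ee^{\theta N}=\sum_{j\ge2}\dot\chi^{(j)}\frac{\theta^j}{j!},\qquad\psi_\eta'(0)=\chi,\qquad\psi_m'(0)=1 .\tag{16}$$

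**Lemma 4 (Spreading a charge).** *Let $f$ be a centered short field of range $r$. There are charges $q_x$, translates of one another, that are supported on and depend only on $B(x,r+\ell+1)$. The field $f_x-\delta(q_x)$ is negligible, and the total charge $Q_x=\int q_x(y,\cdot)\,dy$ is a short field. Moreover:*

*(a) Each Taylor coefficient of $\psi_f-(e^\theta-1)\psi_Q$ at zero is negligible.*

*(b) Let $g$ be the uniform density on $\{r_1\le|y|\le r_2\}$, where $\sqrt R\le r_1\le r_2/2$. Let $W$ be a moderate tame field such that $W_x$ depends only on $B(x,r_3)\setminus B(x,r_2+1)$. If $r_3\ge\sqrt R$ and $r_2+r_3+2\le R$, then*
$$\int W_xf_x\,dx\equiv\iint g(y-x)\,W_xQ_xm_y\,dx\,dy .\tag{17}$$

### B.2 MATCHING UPPER AND LOWER BOUNDS

*Proof of Theorem 1.* **Upper bound.** Let $g$ be uniform on $\{4\sqrt R\le|y|\le R-4\sqrt R\}$. Apply Lemma 4 to $\sigma$, with $W=1$ and $r_3=\sqrt R$:
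$$s\equiv\iint g(y-x)Q_xm_y\,dx\,dy .$$

Call a field *neutral* if $\psi_f(0)=\psi_f'(0)=0$. By Lemma 4(a) and (16), we have $\psi_Q(0)=0$ and $\psi_Q'(0)=\dot\chi/2$, up to negligible errors. Hence there are neutral short fields $f,f'$ with
$$Q=\frac{\dot\chi}{2\chi}\eta+f+\text{negligible},\qquad m=\frac1\chi\eta+f'.$$
Since $g$ is even,
$$s\equiv\frac{\dot\chi}{2\chi^2}\iint g(y-x)\eta_x\eta_y\,dx\,dy+\int f_x\,(g*m)_x\,dx+\frac{\dot\chi}{2\chi}\int f'_x\,(g*\eta)_x\,dx .$$

Apply (17) to the last two terms. Use the uniform density $h$ on $\{\sqrt R\le|y|\le2\sqrt R\}$, take $W=g*m$ or $W=g*\eta$, and set $r_3=R-4\sqrt R+2$. By Lemma 4(a), the total charge of a neutral field has negligible mean, so we may center it.

Each of these terms is therefore equivalent to a trilinear form in centered short fields, with kernel $g(y-x)h(y'-x)$. Lemma 3(a) bounds its seminorm, up to a negligible term, by
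$$\ell^{O(1)}\|g\|_2\|h\|_2=\ell^{O(1)}R^{-D/2-D/4}=O(R^{-D/2-1/5}).$$
By Lemma 3(b), the first term has seminorm $|\dot\chi/\chi|\,(2|B_R|)^{-1/2}(1+O(R^{-1/4}))$. Since $s+\mathcal Sv$ is centered, this proves the upper bound. The rule obtained has a growth constant depending only on $R$.

**Lower bound.** Put $\ell_j=2^j\ell$ and define
$$\eta^{(0)}_x=\eta_x-\mathbb E_{B(x,\ell_0)}\eta_x,\qquad\eta_x^{(j)}=\mathbb E_{B(x,\ell_{j-1})}\eta_x-\mathbb E_{B(x,\ell_j)}\eta_x\quad(j\ge1).$$
The balls eventually cover $\mathbb T$, so $\eta=\sum_j\eta^{(j)}$ is a finite sum. The field $\eta^{(j)}$ has range $\ell_j+1$ and satisfies $\mathbb E_{B(x,\ell_j)}\eta_x^{(j)}=0$. For $j\ge1$, Lemma 1 gives $\|\eta^{(j)}_x\|_p\le Ce^{-c\ell_j}$.

With $R_{jk}=R+\ell_j+\ell_k+4$, set
$$\Psi=\sum_{j,k}\iint_{|x-y|\le R_{jk}}\eta_x^{(j)}\eta_y^{(k)}\,dx\,dy .$$
We claim that every rule with cutoff $R$ satisfies the exact identities
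$$\mathbb E[\Psi\,\mathcal Sv]=0,\qquad\mathbb E[\Psi s]=V\dot\chi .\tag{18}$$
Both hold with $(N-n)^2$ in place of $\Psi$, because $\mathbb E[\mathcal Sv\mid N]=0$ and $s$ is the score. It therefore suffices to show that $Z=\eta_x^{(j)}\eta_y^{(k)}$ is orthogonal to $s$ and to $\mathcal Sv$ whenever $|x-y|>R_{jk}$.

For $s=\int\sigma$, note that each ball $B(w,2)$ misses one of $B(x,\ell_j)$ and $B(y,\ell_k)$. Conditioning outside the missed ball gives $\mathbb E[Z\sigma_w]=0$.

For $\mathcal Sv$, write $v=\int v^w\,dw$, where $v_i^w=\zeta(x_i-w)v_i$. The feature $\mathcal Sv^w$ depends only on $B(w,R+1)$. Integration by parts gives $\mathbb E_{B(w,1)}\mathcal Sv^w=0$. There are two cases.

- If $B(w,1)$ misses both $B(x,\ell_j+1)$ and $B(y,\ell_k+1)$, conditioning outside $B(w,1)$ gives $\mathbb E[Z\,\mathcal Sv^w]=0$.
- Otherwise, by symmetry, suppose $|w-x|\le\ell_j+2$. Then $\eta_x^{(j)}\mathcal Sv^w$ depends only on $B(x,R+\ell_j+3)$, which misses $B(y,\ell_k)$. Conditioning outside $B(y,\ell_k)$ again gives zero.

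This proves (18).

It remains to bound $\|\Psi\|_*$. By (15), a term with $(j,k)\ne(0,0)$ has seminorm at most $CR_{jk}^{2D}e^{-c\max(\ell_j,\ell_k)}$. The sum of these bounds is negligible. Since $\eta^{(0)}-\eta$ is negligible, Lemma 3(b) applies to the remaining term. Thus $\|\Psi\|_*=\chi\sqrt{2|B_R|}\,(1+O(R^{-1/4}))$. Cauchy–Schwarz and (18) now give
$$\|s+\mathcal Sv\|_2\ge\frac{\sqrt V\,|\dot\chi|}{\|\Psi\|_*}=\sqrt{\frac V{2|B_R|}}\ \frac{|\dot\chi|}{\chi}\,\big(1+O(R^{-1/4})\big).\qquad\square$$

*Proof of Proposition 1.* By (16), $\psi_\sigma=O(\theta^k)$. Apply Lemma 4 repeatedly, first to $\sigma$ and then to the most recent total charge. At step $j$, use the annulus with radii $8^{-j}R$ and $2\cdot8^{-j}R$, and let $W$ be the product of the averages of $m$ from earlier steps.

By part (a), each step lowers the order of vanishing of $\psi$ by one, up to negligible coefficients. The first $k-1$ total charges therefore have negligible means and may be centered. After $k-1$ steps, $s$ is equivalent to a $k$-linear form with $V^{-1}\|\Gamma\|_{L^2}^2\le CR^{-(k-1)D}$. Lemma 3(a) concludes the proof. □

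### B.3 PROOFS OF THE SUPPORTING LEMMAS

*Proof of Lemma 3.* (a) Expand the variance over two $k$-tuples of points by the moment–cumulant formula. A partition contributes only if it has no singleton and some block meets both tuples.

Suppose a block contains two points of the same tuple. Lemma 2 then supplies a factor $e^{-c\sqrt R}$. When the tuples are more than $10R$ apart, the block joining them also decays exponentially in their distance. The total contribution of these partitions is $V$ times a negligible quantity.

The remaining partitions pair the points of one tuple with those of the other. By Young's inequality, each contributes at most $\|\Gamma\|_{L^2}^2$ times a product of $L^1$ norms of covariance functions. These norms are at most $\ell^{O(1)}$ by Lemma 2.

(b) Put $C_f(y)=\operatorname{Cov}(f_0,f_y)$. The expansion now consists of two pairings and one fourth cumulant. The squared seminorm is therefore $2\|G*C_f\|_2^2$, up to an error of at most $\ell^{O(1)}$.

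We have $\int C_f=\|\int f\|_*^2$ and $\|G(\cdot-y)-G\|_2^2\le C|y|R^{D-1}$. Lemma 2 then gives $\|G*C_f-\chi G\|_2\le\ell^{O(1)}R^{(D-1)/2}$. Finally, $\|G\|_2^2=|B_R|(1+O(R^{-1/2}))$. □

*Proof of Lemma 4.* Take $q_x$ from (10), with $F=f_x$, $B=B(x,r+\ell)$, and $\tau=c_0\ell$. The error $e_x=f_x-\delta(q_x)=P^B_\tau f_x$ is negligible by Lemma 1. The field $Q$ is moderate by (13), since $P^B_\tau$ contracts every $L^p$. Tameness is preserved because births are dominated by a Poisson process.

(a) Equation (8) with $F=e^{\theta N}$ gives $\psi_f=(e^\theta-1)\psi_Q+\psi_e$. The derivatives of $\psi_e$ at zero are $\operatorname{cum}(e_0,N,\dots,N)$, which are negligible by Lemma 2.

(b) Put $\tilde g_x=(g*\zeta)(\cdot-x)$. Define a current $u_x$ by carrying the charge along straight segments. That is, for test vector fields $\varphi$,
$$\int u_x\cdot\varphi=\iint q_x(y,\omega)\,\tilde g_x(y')\int_0^1\varphi\big((1-\alpha)y+\alpha y'\big)\cdot(y'-y)\,d\alpha\,dy\,dy'.$$
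Testing against gradients gives $\nabla\cdot u_x=q_x-Q_x\tilde g_x$ weakly. The current is supported in $B(x,r_2+1)$. It is bounded by $CR\,(\sup|q_x|+\sup\tilde g_x\int|q_x|)$, because one of $\alpha$ and $1-\alpha$ is at least $1/2$.

The factor $W_x$ ignores particles in $B(x,r_2+1)$, and $Q_x$ ignores those in the support of $\tilde g_x$. Hence
$$\delta\big(\nabla\cdot(W_xu_x)\big)=W_x(f_x-e_x)-W_xQ_x\int g(y-x)m_y\,dy .$$
The current $u=\int W_xu_x\,dx$ is equivariant and has cutoff $r_2+1+r_3\le R-1$. It satisfies the bound (5) with a constant depending only on $R$. Also, $\|\int We\|_*$ is negligible.

It remains to smooth $u$. Average it over independent displacements of its evaluation point and of every particle, each with density $\epsilon^{-D}\zeta(\cdot/\epsilon)$. For $\epsilon\le1/2$, the result $u^\epsilon$ is smooth, has cutoff $R$, and obeys the same growth bound. For each particle number, $\nabla\cdot u^\epsilon\to\nabla\cdot u$ almost everywhere. By (9) and dominated convergence, $\mathcal S(u^\epsilon/\lambda)\to\delta(\nabla\cdot u)$ in $L^2(\mu)$. Choosing $\epsilon$ small enough for each $L$ and $t$ proves (17). □

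## C PROOF OF THEOREM 2: THE OPTIMAL BARRIER

We transfer Theorem 1 to fixed particle number by the local limit method of Dobrushin & Tirozzi (1977).

**Lemma 5 (Change of ensemble).** *The following hold uniformly in $t$ as $L\to\infty$.*

*(a) We have $\mu(N=n)\ge cV^{-1/2}$. If $F$ ignores all particles in some cube of side $L/4$, then $\mathbb E_{\pi_t}|F|\le C\|F\|_2$.*

*(b) Let $F=\int f$, where $f$ is centered and tame, and suppose $\operatorname{Cov}(F,N)=0$. Uniformly over fields with a fixed range and growth constant,*
$$\frac1{2\sqrt V}\,\mathbb E_{\pi_t\otimes\pi_t}|F-F'|=\frac{\|F\|_*}{\sqrt\pi}+o(1).$$

*Proof of Theorem 2.* For any design, $\rho_t^v$ is the integral of the centered tame field $\sigma_x+\mathcal Sv^x$, which has range $R+1$. It is uncorrelated with $N$. Lemma 5(b) gives
$$\Lambda(v)=\frac1{\sqrt\pi}\int_0^1\|\rho_t^v\|_{L^2(\mu_t)}\,dt+o(\sqrt V).$$
At fixed $R$, the last term is absorbed by the stated error once $L$ is large. The lower bound now follows from Theorem 1.

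For the upper bound, take the rules constructed in Appendix B. Their growth constants depend only on $R$. At fixed $L$, both $\partial_t\log\chi_t$ and the residual norm of a fixed rule are continuous in $t$. By compactness, finitely many of these rules attain the upper bound in (12) throughout $[0,1]$, after enlarging its error constant. They form the required design. □

*Proof of Lemma 5.* Put $X=F/\sqrt V$ and $Y=(N-n)/\sqrt V$, with $F$ as in (b). It suffices to work along subsequences on which $\|F\|_*\to\varsigma$ and $\chi\to\chi_\infty>0$. By Lemma 2, the joint cumulants of $(X,Y)$ of order at least three tend to zero. Hence
$$\mathbb Ee^{i\alpha X+i\theta Y}\to e^{-(\alpha^2\varsigma^2+\theta^2\chi_\infty)/2}.$$

We next dominate this function in $\theta$. Let $r\ge1$ be the range of $f$. Place at least $cV$ unit balls $U_j=B(x_j,1)$ with centers at least $10r$ apart. Call $j$ *good* if $B(x_j,2r+1)\setminus U_j$ is empty. By Poisson domination, the number $J$ of good indices dominates a binomial variable with mean at least $cV$.

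Condition outside $\bigcup_jU_j$. The configurations in the balls are then independent, and $F$ and $N$ are additive over them. A good ball contains zero particles, or exactly one, each with probability at least $c$. Between these two cases the phase $\alpha X+\theta Y$ changes by $(\theta+O(|\alpha|))/\sqrt V$. For $C|\alpha|\le|\theta|\le\pi\sqrt V$, it follows that
$$|\mathbb Ee^{i\alpha X+i\theta Y}|\le\mathbb E(1-c\theta^2/V)^J\le e^{-c'\theta^2}.$$
Fourier inversion and dominated convergence give
$$\sqrt V\,\mathbb E[e^{i\alpha X};N=n]\to(2\pi\chi_\infty)^{-1/2}e^{-\alpha^2\varsigma^2/2}.$$
Taking $f=0$ proves the first claim of (a). In general, the limit shows that $X$ converges in law to $\mathcal N(0,\varsigma^2)$ under $\pi_t$.

For the second claim of (a), take $r=1$ and place the balls inside the ignored cube. With $\alpha=0$, the same argument bounds the conditional probability of $\{N=n\}$ by $C(1+J)^{-1/2}$. This has $L^2$ norm at most $CV^{-1/2}$, and Cauchy–Schwarz gives the claim.

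Finally, split $X=X_1+X_2$ by integrating over two halves of the torus. Part (a) and Lemma 2 give $\mathbb E_{\pi_t}X_i^2\le C\|X_i\|_4^2\le C$. Thus $X$ is uniformly integrable under $\pi_t$, and (b) follows from the Gaussian limit. □

## D PROOF OF THEOREM 3: FINITE LADDERS

*Proof.* Apply the displacement rule to configurations of every size, and put $P=T_\#\mu_t$ and $P'=\mu_{t'}$. Both laws are translation invariant with density $\nu$. Since $T$ preserves $N$, its variances under these laws are $V\chi_t$ and $V\chi_{t'}$.

Write $X_A=\omega(A)-\nu|A|$ and
$$Y=X_{B_R}X_{B_{7R}}/|B_R| .$$
Translation invariance gives $\operatorname{Cov}_P(X_{B_R},N)=|B_R|\chi_t$. Under $P$, the variable $X_{B_R}$ depends only on the input in $B_{3R}$, while $X_{B_{7R}^c}$ depends only on the input outside $B_{5R}$. Given the input positions, they use independent noise. Lemma 1 bounds their covariance by $L^Ce^{-cR}$, which is smaller than any power of $1/L$.

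Up to such errors, $P[Y]=\chi_t$, and likewise $P'[Y]=\chi_{t'}$. Lemma 2 bounds each cumulant of $X_A$ under $P'$ by $C|A|$ for these balls $A$. Hence $P'[Y^4]\le C$.

Choose $J\asymp(L/R)^D$ centers in one half of the torus, at mutual distance at least $20R$. For $Z\in\{Y,Y^2\}$, let $\bar Z$ be the average of the corresponding translates. By Lemma 1,
$$\operatorname{Var}_P\bar Z\le(1+P[Z^2])/J,\qquad\operatorname{Var}_{P'}\bar Z\le C/J .$$

Apply Chebyshev's inequality and then Lemma 5(a). Under $T_\#\pi_t$, the variable $\bar Z$ lies within $C_{a_\star}\sqrt{(1+P[Z^2])/J}$ of $P[Z]$, except with probability less than $a_\star/2$. Under $\pi_{t'}$, it lies within $C_{a_\star}/\sqrt J$ of $P'[Z]$, with the same exception. The total variation hypothesis forces these two intervals to meet. Thus
$$|P[Z]-P'[Z]|\le C_{a_\star}\sqrt{(1+P[Z^2])/J}.\tag{19}$$

The map could create dense clusters, so we still need to bound $P[Y^2]$. In terms of the input, $|Y|\le CR^{-D}(R^D+\omega(B_{8R}))^2$. By Poisson domination, $|Y|\le CR^D$ outside an event of probability $e^{-R^D}$. Hence
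$$P[Y^4]\le CR^{2D}P[Y^2]+1 .$$
The condition $R\le L^{1/3}$ gives $R^{2D}\le CJ$. Equation (19) with $Z=Y^2$ now yields $P[Y^2]\le C_{a_\star}\sqrt{1+P[Y^2]}$, so $P[Y^2]$ is bounded.

Equation (19) with $Z=Y$ proves the first claim. The second follows from the first inequality in (3), by summing over edges. □

## E PROOF OF THEOREM 4: COULOMB TRANSPORT

*Proof.* Use the terminology of Appendix B with $R=L/10$. Write $\widetilde O(\epsilon)$ for $\epsilon$ times a moderate quantity. By (15), the spatial average of a short field equals its mean plus $\widetilde O(V^{-1/2})$.

Apply Lemma 4 to $\sigma$ and to $\eta$, and integrate the resulting charges over their centers. This gives charges $q$ and $b$ with cutoff $2\ell+5$. Up to negligible errors, $\delta(q)=s$ and $\delta(b)=N-n$. Lemma 4(a) and (16) give
$$\bar q=\widetilde O(V^{-1/2}),\qquad\bar b=\chi+\widetilde O(V^{-1/2}).$$
The functions $q'=V\nabla^+\bar q$ and $b'=V\nabla^+\bar b$ have cutoff $O(\ell)$. They and $b$ are moderate, by (13) and translation invariance.

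Set $G=\bar q\,(\bar b-\chi)$. For the velocity (11), equation (9) gives
$$\chi\,(s+\mathcal Sv)=\delta(\bar q\,b)-\delta(G)+\text{negligible}.$$
For any function $F(\omega)$ and any charge $h$, definition (7) gives the product rule
$$\delta(Fh)=F\,\delta(h)-\sum_{y\in\omega}\Big(\frac{h\,\nabla^+F}{\lambda}\Big)(y,\omega-y).\tag{20}$$

First apply (20) to $\bar q\,b$. The sum equals $V^{-1}\sum_y(q'b/\lambda)(y,\omega-y)$. By (13), this is the spatial average of a short field. Therefore
$$\delta(\bar q\,b)=\bar q\,(N-n)+\text{constant}+\widetilde O(V^{-1/2}).$$

Next apply (20) with $F=G$ and $h=1$. We have $G=\widetilde O(V^{-1})$ and $\delta(1)=\widetilde O(V^{1/2})$. Also,
$$\nabla^+G=V^{-1}\big(q'(\bar b-\chi)+\bar q\,b'+V^{-1}q'b'\big)=\widetilde O(V^{-3/2}).$$
By (13), $\delta(G)=\widetilde O(V^{-1/2})$.

On $\{N=n\}$, the residual is thus a constant plus a variable $Z=\widetilde O(V^{-1/2})$. Lemma 5(a) gives, for every $p\ge2$,
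$$\operatorname{Var}_{\pi_t}(\rho_t^v)^{1/2}\le\mu(N=n)^{-1/p}\,\|Z\|_p\le V^{-1/2+1/(2p)}\,\ell^{O_p(1)} .$$
Taking $p$ large proves the bound at each $t$, with derivatives understood weakly.

Finally, smooth $q$ and $b$ as in the proof of Lemma 4. Their cutoff remains below $3\log^2L$, the velocity (11) becomes smooth, and its residual converges in $L^2(\pi_t)$. We choose the smoothing error below $1/V$. At fixed $L$, the residual variance of a fixed smooth velocity is continuous in $t$. Compactness therefore gives a piecewise constant curve, at a further error of $1/V$. Equation (3) gives the bounds on rejection and total variation. □
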